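# Completing Any Matrix, of Any Rank, from an Optimal Number of Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Bhojanapalli, Sanghavi and Ward showed that a matrix of rank $r$ can be recovered from $O(nr\log^2 n)$ entries sampled independently according to its leverage scores. Hariri has since reached the optimal count $O(nr\log n)$. Both results need the rank to be exactly low. For a matrix of full rank they ask for every entry.

We remove the rank assumption. We define capped leverage scores and show that independent sampling from them recovers any matrix $M$ to spectral error $\varepsilon\|M-M_r\|_F$ from $O(n(r\log n+\varepsilon^{-2}))$ entries. Here $M_r$ is a best rank-$r$ approximation, and the count holds whenever $r\log n+\varepsilon^{-2}\le n^{1-\gamma}$ for a fixed $\gamma>0$. Both terms are optimal. Nothing is assumed about coherence, the condition number, spectral gaps or the size of individual entries.

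## 1 Introduction

Matrix completion asks for a matrix to be reconstructed from a few of its entries. The classical theory rests on two assumptions: the matrix has low rank, and its singular vectors are incoherent. Chen et al. (2015) removed the second. If each entry is observed with probability proportional to the sum of its row and column leverage scores, then nuclear norm minimization recovers any rank-$r$ matrix from $O(nr\log^2n)$ entries.

The first assumption is fragile. An arbitrarily small perturbation gives a square matrix full rank, and all its unnormalized leverage scores then equal one. One would like a guarantee that is exact at low rank and degrades at the best possible rate as the tail of the spectrum grows.

**In this paper** we prove such a guarantee.

1. Given a target error $\lambda$, charge a singular value $\sigma$ the amount $\min\{\sigma^2/\lambda^2,\log n\}$. Sampling by the resulting row and column scores, with no further logarithmic factor, recovers an arbitrary matrix to spectral error $\lambda$ (Theorem 2). This gives the count in the abstract (Corollary 3).
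2. The sampling rule has a lower-order product term. Without it, the spectral error bound grows by a factor $O(\sqrt{\log n})$, and we still control the error in every row and column (Theorem 4).
3. For a perturbed incoherent matrix, uniform sampling suffices (Corollary 5).
4. The sample size in Theorem 2 is optimal up to a constant (Theorem 6).

The estimator halves its error $O(\log n)$ times. Charging each halving separately would cost $\log^2 n$. We instead let each row and column draw samples in proportion to its current residual, and show that these demands have a small total over all scales. A last step trims individual entries and removes the logarithm from the cost of accuracy.

## 2 Related Work

*Exact completion.* Guarantees under incoherence go back to Candès and Recht (2009), Candès and Tao (2010) and Gross (2011). Ding and Chen (2020) came within a factor $\log(\mu_0r)$ of the optimal uniform rate. Hariri (2026a) and Yan et al. (2026) attained it.

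For coherent matrices, Hariri (2026b) improved the count of Chen et al. (2015) to $O(nr\log n)$ with a product sampling rule, and proved a matching lower bound. That paper leaves open the single-logarithm bound for the additive rule, which we obtain along the way. These results concern exactly low-rank matrices.

*Approximately low-rank matrices.* Under incoherence, the error bound of Candès and Plan (2010) amplifies a perturbation by a power of $n$. That of Kelner et al. (2023) amplifies it by $r^{1.5+o(1)}$ and uses about $nr^{2+o(1)}$ samples.

The closest result for arbitrary matrices is due to Bhojanapalli, Jain and Sanghavi (2015). They obtain spectral error $\|M-M_r\|+\varepsilon\|M-M_r\|_F$ from $nr^3(\sigma_1/\sigma_r)^2\varepsilon^{-2}$ entries, up to logarithms. Their sampling probabilities and their algorithm are cheaper to compute than ours.

*Sparsification and ridge scores.* Achlioptas and McSherry (2007) reach error $\varepsilon\|M\|_F$ with $O(n\varepsilon^{-2}+n\log^4n)$ entries, using probabilities that depend on the individual entries. Such bounds do not give exact recovery. Our scores are equivalent to rescaled ridge leverage scores (Alaoui and Mahoney, 2015; Cohen, Musco and Musco, 2017), which those papers use to sample whole columns.

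*Borrowed techniques.* We use the following ideas from earlier work.

- The golfing scheme of Gross (2011), with the weighted row and column norms of Chen et al. (2015).
- Recovery scale by scale, as in Hardt and Wootters (2014) and Cai, Lu and You (2026).
- Step sizes driven by accumulated squares (Duchi, Hazan and Singer, 2011).
- Self-normalized martingales and Gaussian mixtures (de la Peña, Klass and Lai, 2004; Bercu and Touati, 2008).
- The description-length argument for reusing a test set (Dwork et al., 2015).
- Trimming (Feige and Ofek, 2005; Keshavan, Montanari and Oh, 2010) and walk counting (Füredi and Komlós, 1981).
- The splitting of coordinates, as in Hariri (2026b).

### 2.1 Organization

Section 3 states the results and Section 4 describes the estimator. All proofs are in the appendices.

## 3 Main Results

Let $M=U\Sigma V^\top\in\mathbb R^{n_1\times n_2}$ have nonzero singular values $\sigma_k$, and put $n=n_1+n_2$. We write $\|\cdot\|$ for the spectral norm and the Euclidean norm. Given an observed set $\Omega$, nuclear norm minimization is the program
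$$\min_X\|X\|_*\quad\text{subject to}\quad X_{ij}=M_{ij},\ (i,j)\in\Omega.\tag{1}$$

**Definition 1 (Capped leverage scores).** For $\lambda\ge0$, let $w_k=\min\{\sigma_k^2/\lambda^2,\log n\}$, with $w_k=\log n$ when $\lambda=0$. Put
$$h_i=\sum_kw_kU_{ik}^2,\qquad h'_j=\sum_kw_kV_{jk}^2,\qquad H=\sum_kw_k.$$
*Score bounds* are any numbers $\alpha_i\ge\max\{h_i,n^{-12}\}$ and $\beta_j\ge\max\{h_j',n^{-12}\}$.

At $\lambda=0$ these are the usual unnormalized leverage scores times $\log n$. In general $\sum_ih_i=\sum_jh'_j=H$.

**Theorem 2.** *For each $\gamma\in(0,1)$ there is a constant $c_\gamma$ with the following property. Let $M$ be any matrix, let $\lambda\ge0$, and let $\alpha,\beta$ be score bounds. Suppose the entries are observed independently with probabilities*
$$p_{ij}\ge\min\{1,\ c_\gamma(\alpha_i+\beta_j+n^\gamma\alpha_i\beta_j)\}.\tag{2}$$
*From the observations and $p,\alpha,\beta,\lambda$, a randomized polynomial-time estimator returns $\widehat M$ such that*
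$$\|\widehat M-M\|\le\lambda$$
*with probability at least $1-n^{-10}$.*

Here we count spectral decompositions and the solution of semidefinite programs as exact polynomial-time operations.

With the smallest score bounds, rule (2) takes $O_\gamma(nH+n^\gamma H^2+1)$ entries in expectation. For $\lambda>0$ and every $r\ge0$ we have $H\le r\log n+\|M-M_r\|_F^2/\lambda^2$. This leads to the following statement.

**Corollary 3.** *Let $M$ be any matrix, $r\ge0$ and $0<\varepsilon\le1$, with $r\log n+\varepsilon^{-2}\le n^{1-\gamma}$. Sample by (2) with equality, using $\lambda=\varepsilon\|M-M_r\|_F$ and the smallest score bounds. Then*
$$\mathbb E|\Omega|=O_\gamma\big(n(r\log n+\varepsilon^{-2})\big).$$
*With probability at least $1-n^{-10}$,*
$$\|\widehat M-M\|\le\varepsilon\|M-M_r\|_F,\qquad\|\widehat M_r-M\|\le\|M-M_r\|+2\varepsilon\|M-M_r\|_F.$$

Theorem 2 is built on a result for the purely additive rule.

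**Theorem 4.** *There are universal constants $c_0,C_0$ with the following property. In the setting of Theorem 2, replace (2) by $p_{ij}\ge\min\{1,c_0(\alpha_i+\beta_j)\}$. A randomized polynomial-time estimator returns $X$ such that, with probability at least $1-n^{-10}$, for all $i,j$,*
$$\|X-M\|\le C_0\lambda\sqrt{\log n},\quad\|e_i^\top(X-M)\|\le C_0\lambda\sqrt{\alpha_i},\quad\|(X-M)e_j\|\le C_0\lambda\sqrt{\beta_j}.$$
*If $\lambda=0$, then with the same probability $M$ is the unique solution of (1).*

We make three comments.

**(A)** The case $\lambda=0$ of Theorem 4 is the main theorem of Chen et al. (2015) with one logarithm removed, at every rank. Corollary 3 says more. At the optimal budget for exact recovery, $O(nr\log n)$, a matrix of any rank is recovered to error $\|M-M_r\|_F/\sqrt{r\log n}$.

**(B)** Some term beyond $\alpha_i+\beta_j$ is needed in (2). Take a block diagonal matrix with constant $s\times s$ blocks whose entries are $\pm2\lambda/s$. Its scores equal $4/s$. For a large constant $s$, the additive rule allows $p_{ij}\le1/2$. As $n$ grows, some block is missed entirely, and its sign cannot be determined.

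**(C)** For $\lambda>0$ our estimator only starts from (1), and it uses the score bounds. We make no claim that (1) alone attains these errors. Optimality is meant over classes of matrices, as in Section 3.2, and not for each individual spectrum.

### 3.1 Uniform Sampling for Perturbed Incoherent Matrices

Only upper bounds on the scores are needed, so the scores themselves need not be known.

**Corollary 5.** *Let $n_1=n_2$ and $M=L+E$. Suppose $L$ has rank $r\ge 1$ and unnormalized leverage scores at most $\mu_0r/n_1$. Let $E$ be any fixed matrix with $\|E\|\le\Delta$, where $\Delta$ is known. If $C_\gamma\mu_0r\log n/n\le p\le n^{-\gamma}$, then uniform sampling at rate $p$ gives $\|\widehat M-L\|\le C_\gamma\Delta/\sqrt p$ with probability at least $1-n^{-10}$.*

### 3.2 Necessity of the Sample Size

Corollary 3 is exact on rank-$r$ matrices. For $r\ge2$, Hariri (2026b, Theorem 1) proves that independent sampling, designed from the exact leverage scores, needs $\Omega(\min\{n_1n_2,nr\log n\})$ expected entries in the worst case to recover such matrices with probability $9/10$. So the first term is necessary. The next theorem covers the second.

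**Theorem 6.** *Let $n_1=n_2=N$, $\lambda>0$ and $400\le H\le N/100$. Let $\Omega$ be any random set chosen independently of $M$. Suppose an estimator achieves $\|\widehat M-M\|\le\lambda$ with probability at least $9/10$ for every $M$ whose capped scores are all at most $H/N$. Then $\mathbb E|\Omega|\ge NH/1000$.*

The hard matrices satisfy $\lambda=\varepsilon\|M\|_F$ with $H=\varepsilon^{-2}$.

## 4 A Three-Phase Recovery Procedure

Put
$$\Lambda=\log n,\quad\bar\lambda=\lambda\sqrt\Lambda,\quad a_i=\alpha_i/\Lambda,\quad b_j=\beta_j/\Lambda,\quad\kappa_{ij}=a_i+b_j.$$
Since $h_i,h_j'\le\Lambda$, we may assume $a_i,b_j\le1$. Call an entry *heavy* if $\kappa_{ij}>1/\Lambda$, and *light* otherwise. Heavy entries are always observed.

To *probe* an entry at rate $q$ is to toss a fresh coin with success probability $q$, and to read the entry on success. We describe the estimator in terms of probes. Lemma 7 below simulates them from the single sample $\Omega$, so the sampling itself is not adaptive.

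There are four subroutines. They involve a small constant $\zeta$ and large constants $C_1,K$, fixed in that order.

**Sample$(F,\omega,m)$.** The input $m$ consists of numbers $m_i,m'_j\ge1$. Write $m_{ij}=m_i+m_j'$. Set $\widehat F_{ij}=F_{ij}$ on heavy entries. Sort the rows and columns so that $m_i$ and $m_j'$ are nonincreasing, and start counters $u_i=v_j=1$.

Visit the light entries row by row. Probe $(i,j)$ at rate
$$q_{ij}=\min\{1,\kappa_{ij}m_{ij}(u_i+v_j)\}.$$
On failure set $\widehat F_{ij}=0$. On success set $\widehat F_{ij}=F_{ij}/q_{ij}$, and increase $u_i$ and $v_j$ by
$$\iota_{ij}=\frac{F_{ij}^2}{8\omega^2a_i\kappa_{ij}m_{ij}^2}\qquad\text{and}\qquad\iota'_{ij}=\frac{F_{ij}^2}{8\omega^2b_j\kappa_{ij}m_{ij}^2},$$
respectively. Return $\widehat F$.

**Measure$(X,\omega,m)$.** Let $F^c$ be $M-X$ with entry $(i,j)$ clipped to magnitude $\zeta^{-1}\omega\sqrt{m_{ij}a_ib_j}$. Return $X+\mathrm{Sample}(F^c,\zeta\omega,\zeta^{-4}m)$.

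**Test$(X,\omega,\eta)$.** Each row $i$ has one test set, reused in all calls. It is drawn by probing each $(i,j)$ at rate $\pi_j=\min\{1,K\Lambda b_j\}$. With $F=M-X$, let $m_i$ be the least integer $m\ge16\eta^2/\omega^2$ such that
$$\sum_{j\text{ in the test set}}\frac1{\pi_j}\min\Big\{\frac{4F_{ij}^2}{m\omega^2a_i},\,b_j\Big\}\le\frac18.\tag{3}$$
Define $m_j'$ symmetrically, using separate test sets for the columns. Abort if, for some row or column, the total over all calls would exceed $L_0=\lceil C_1\Lambda\rceil$.

**Trim$(F,q,\omega)$.** Probe each entry $e$ at rate $q_e$, and write $y_e=F_e/q_e$. Go through the successes in increasing order of $|y_e|$, breaking ties by position. Keep $y_e$ if, after doing so, the kept values in its row have sum of squares at most $\omega^2$, and likewise in its column. Return the matrix of kept values.

**Algorithm 1.**

*Phase 1.* Probe each entry at rate $\min\{1,C\Lambda\kappa_{ij}\}$, where $C$ is a large constant. Let $X$ solve (1) on the resulting set $\Omega_0$. If $\lambda=0$, stop.

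*Phase 2.* Put $\tau_t=2^t\bar\lambda/\zeta$, $\omega_t=\tau_t/\sqrt\Lambda$ and $\eta_t=\max\{\omega_t,\tau_0\}$. For $t=t_0,t_0-1,\dots,0$, where $t_0=\lceil16\log_2n\rceil$:

1. Let $m=\mathrm{Test}(X,\omega_t,\eta_t)$.
2. Obtain $Z_1,Z_2,Z_3$ from three calls of $\mathrm{Measure}(X,\omega_t,m)$.
3. Among symmetric $Q$ with $\|Q\|\le1$, $\|Qe_j\|^2\le b_j$ for all $j$, and $\|Z_1(I-Q)\|\le2\tau_t$, take the one of least Frobenius norm. Abort if there is none.
4. With $Y=Z_2Q$, replace $X$ by $YY^\top(YY^\top+\tau_t^2I)^{-1}Z_3$.

*Phase 3.* Split row $i$ into $k_i=\lceil n^\gamma\alpha_i\rceil$ copies and column $j$ into $k_j'=\lceil n^\gamma\beta_j\rceil$ copies. Let $J_1,J_2$ be the isometries that spread each coordinate equally over its copies. Give every copy of $(i,j)$ the rate $q=\alpha_i/k_i+\beta_j/k_j'$. Return
$$\widehat M=X+J_1^\top\,\mathrm{Trim}\big(J_1(M-X)J_2^\top,\ q,\ 3C_0\lambda\big)\,J_2.$$

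The first two phases give Theorem 4. All three, run with $\lambda$ reduced by a constant factor, give Theorem 2.

## Appendix A. Proof of Theorems 2 and 4

We show that Phase 1 comes within a polynomial factor of the target error. Phase 2 removes that factor at total rate $O(\Lambda\kappa_{ij})$ per entry. Phase 3 turns the row and column bounds into the spectral bound. We first state the lemmas and deduce the theorems, and then prove the lemmas.

We may assume that $n$ exceeds a constant, which depends on $\gamma$ for Theorem 2. For smaller $n$, the floor $n^{-12}$ and a large sampling constant force every entry to be observed. The letters $C,c$ denote universal constants. "W.h.p." means with probability at least $1-n^{-100}$. We use at most $n^{10}$ such events.

Let $\Pi,\Pi'$ project onto the left and right singular vectors with $\sigma_k>\bar\lambda$, and let $M^\circ=(I-\Pi)M$. Definition 1 gives $a_i\ge\sum_k\min\{1,\sigma_k^2/\bar\lambda^2\}U_{ik}^2$. Hence
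$$\|\Pi e_i\|^2\le a_i,\qquad\|M^\circ\|\le\bar\lambda,\qquad\|e_i^\top M^\circ\|\le\bar\lambda\sqrt{a_i},\qquad a_i\ge n^{-13}.\tag{4}$$
The weight of row $i$ near scale $\tau$ is
$$\psi_i(\tau)^2=\sum_k\min\{\sigma_k/\tau,\tau/\sigma_k\}^2U_{ik}^2.$$
Summing geometric series for each $k$ gives
$$\sum_{t\ge0}\psi_i(\tau_t)^2\le3a_i.\tag{5}$$
The same statements hold for columns, with $b_j$ and $\psi_j'$.

Call a matrix $Q$ with $n_2$ rows and at most $n$ columns *flat* if $\|Q\|\le1$ and $\|e_j^\top Q\|^2\le b_j$ for all $j$. For matrices with $n_1$ rows, use $a_i$. Call $F$ *$\eta$-aligned* if, for all $i,j$,
$$\|e_i^\top F(I-\Pi')\|\le\eta\sqrt{a_i},\qquad\|(I-\Pi)Fe_j\|\le\eta\sqrt{b_j}.$$

**Simulating the probes.**

**Lemma 7.** *Suppose $p_{ij}\ge\min\{1,2\Gamma_{ij}\}$. Any adaptive probing procedure can be simulated from $\Omega$, with all successes in $\Omega$, as long as the total rate spent on each entry with $\Gamma_{ij}\le1/2$ is at most $\Gamma_{ij}$.*

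**Concentration of the sampler.**

**Lemma 8.** *Suppose that, for all $i,j$,*
$$\|e_i^\top F\|^2\le m_i\omega^2a_i,\qquad\|Fe_j\|^2\le m_j'\omega^2b_j,\qquad F_{ij}^2\le m_{ij}\omega^2a_ib_j.\tag{6}$$
*Let $N=\mathrm{Sample}(F,\omega,m)-F$.*

1. *W.h.p., $\|N\|\le C\omega\sqrt\Lambda$.*
2. *For each fixed flat $Q$, w.h.p. $\|NQ\|\le C\omega$. Moreover $\|e_i^\top NQ\|\le C\omega g_i\sqrt{a_i}$, where $g_i\ge0$ and $\mathbb Ee^{g_i^2}\le2$. The same holds for $N^\top$, with variables $g_j'$.*
3. *For each light entry, $\mathbb E\exp(q_{ij}/\kappa_{ij})\le\exp(4m_{ij})$.*

These bounds hold conditionally on the past. Over $O(\Lambda)$ successive calls satisfying (6), we can therefore multiply the exponential moments. This gives, w.h.p.,
$$\sum_{\text{calls}}g_i^2\le C\Lambda,\qquad\sum_{\text{calls}}g_j'^2\le C\Lambda,\qquad\sum_{\text{calls}}q_{ij}\le\kappa_{ij}\Big(4\sum_{\text{calls}}m_{ij}+C\Lambda\Big).\tag{7}$$
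The sums are stopped at the first call, if any, whose hypotheses fail.

**The starting point.**

**Proposition 9.** *W.h.p., every solution $X$ of (1), on any set containing $\Omega_0$, satisfies $\|X-M\|_F\le n^9\bar\lambda$.*

**One round of Phase 2.** We drop the index $t$ and write $F=M-X$.

**Lemma 10.** *Suppose $F$ is $\eta$-aligned, all $m_i,m_j'\ge\eta^2/\omega^2$, and the first two bounds in (6) hold. If $\zeta$ is small enough, then w.h.p. step 3 is feasible and the new residual $F^+$ is $(\eta/2)$-aligned. Moreover $\|F^+\|\le C\tau$, and*
$$\|e_i^\top F^+\|\le C\big(\tau\psi_i(\tau)+(\eta+\omega g_i)\sqrt{a_i}\big).\tag{8}$$
*The analogous bound holds for columns. The variables $g_i,g_j'$ are those of Lemma 8 for the calls giving $Z_2$ and $Z_3$, respectively.*

**Lemma 11.** *If $K$ is large enough in terms of $C_1$, then w.h.p. the following holds at every call of Test at which $F$ is $\eta$-aligned. Let $m$ be an integer with $16\eta^2/\omega^2\le m\le L_0$. Then (3) fails if $\|e_i^\top F\|^2>m\omega^2a_i$, and (3) holds if $64\|e_i^\top F\|^2\le m\omega^2a_i$. The same is true for columns.*

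**Bounding the total rate.** By Proposition 9 and the choice of $t_0$, the initial residual has Frobenius norm at most $\omega_{t_0}\min_{i,j}\{\sqrt{a_i},\sqrt{b_j}\}$. In particular it is $\eta_{t_0}$-aligned. Since $\eta_t/2\le\eta_{t-1}$, Lemmas 10 and 11 apply inductively until the algorithm ends or Test aborts.

By Lemma 11 and (8), the value $m_i$ needed in round $t<t_0$ is at most
$$C\Big(\frac{\Lambda\psi_i(\tau_{t+1})^2}{a_i}+\frac{\eta_t^2}{\omega_t^2}+g_{i,t+1}^2\Big),$$
provided this number is at most $L_0$. In round $t_0$ only the middle term is needed.

We have $\eta_t^2/\omega_t^2\le1+4^{-t}\Lambda$. Together with (5) and (7), this shows that these bounds sum to at most $C\Lambda$. The constant does not depend on $C_1$ or $K$. Choosing $C_1$ larger, we conclude that Test never aborts.

By (7), the calls of Measure spend total rate $O(\Lambda\kappa_{ij})$ on each light entry. So do the test sets and Phase 1. Lemma 7 therefore applies with $\Gamma_{ij}=C(\alpha_i+\beta_j)$.

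After round $0$ we have $\|F\|\le C\tau_0$. By (5), (7) and (8), we also have $\|e_i^\top F\|\le C\tau_0\sqrt{a_i}$, and similarly for columns. Since $\tau_0=\lambda\sqrt\Lambda/\zeta$, this proves Theorem 4 for $\lambda>0$. Proposition 9 gives the case $\lambda=0$ of both theorems.

**Removing the last logarithm.**

**Lemma 12.** *Let $F$ have at most $n^3$ rows and columns in total. Suppose $0<q_e\le2n^{-\gamma}$, and that $\sum_eF_e^2/q_e\le\omega^2/8$ along every row and column. Then w.h.p. $\|\mathrm{Trim}(F,q,\omega)-F\|\le C\omega/\gamma$.*

In Phase 3, each copy of row $i$ has squared norm at most $C_0^2\lambda^2\alpha_i/k_i$, and similarly for columns. So Lemma 12 applies and gives $\|\widehat M-M\|\le C\lambda/\gamma$. The total rate spent on $(i,j)$ in this phase is
$$k_j'\alpha_i+k_i\beta_j\le\alpha_i+\beta_j+2n^\gamma\alpha_i\beta_j.$$
Thus Lemma 7 covers all three phases under (2).

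Finally, dividing $\lambda$ by $s\ge1$ multiplies the capped scores by at most $s^2$. Taking $s=C/\gamma$ and enlarging $c_\gamma$ proves Theorem 2. ∎

### A.1 Proof of the Starting Bound (Proposition 9)

Let $P_T(Z)=\Pi Z+Z\Pi'-\Pi Z\Pi'$, and let $S$ be the matrix $UV^\top$ restricted to the singular values above $\bar\lambda$. We build a dual certificate by golfing. The construction is part of the analysis, so it may use $M$.

Put $\Delta_0=S$ and $\omega^{(t)}=2^{-t}/\sqrt\Lambda$. By (4), $\Delta_0$ satisfies (6) with $\omega^{(0)}$ and $m_i=m_j'=\Lambda$. Given $\Delta_t$ satisfying (6) with $(\omega^{(t)},m)$, set
$$N_t=\mathrm{Sample}(\Delta_t,\zeta\omega^{(t)},\zeta^{-2}m)-\Delta_t,\qquad\Delta_{t+1}=-P_TN_t.$$
Apply Lemma 8 with the flat matrices $\Pi'$ and $\Pi$. W.h.p.,
$$\|e_i^\top\Delta_{t+1}\|\le\|e_i^\top N_t\Pi'\|+\sqrt{a_i}\|\Pi N_t\|\le C\zeta\omega^{(t)}(1+g_i)\sqrt{a_i},$$
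and similarly for columns. Bounding the three terms of $P_T$ separately also gives
$$|(\Delta_{t+1})_{ij}|\le C\zeta\omega^{(t)}(1+g_i+g_j')\sqrt{a_ib_j}.$$
For small $\zeta$, it follows that $\Delta_{t+1}$ satisfies (6) with $\omega^{(t+1)}$, $m_i=1+g_i^2$ and $m_j'=1+g_j'^2$.

Run $t_1=\lceil20\Lambda\rceil$ steps, and put $W=\sum_{t<t_1}(\Delta_t+N_t)$. By (7), the total rate on each light entry is $O(\Lambda\kappa_{ij})$. Lemma 7 lets us couple the construction so that $W$ is supported on $\Omega_0$. Since $\|N_t\|\le C\zeta2^{-t}$,
$$\|P_{T^\perp}W\|\le\tfrac12,\qquad\|P_TW-S\|_F=\|\Delta_{t_1}\|_F\le n^{-8}.$$

Let $p^0_{ij}$ be the rates of Phase 1. We have $\|P_T(e_ie_j^\top)\|_F^2\le\kappa_{ij}$. By Theorem 14(b), w.h.p. $\sum_{\Omega_0}Z_{ij}^2/p^0_{ij}\ge\frac12\|Z\|_F^2$ for all $Z$ in the range of $P_T$. The matrix $D=X-M$ vanishes on $\Omega_0$, and $p^0_{ij}\ge2n^{-13}$. Hence
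$$\|P_TD\|_F\le n^7\|P_{T^\perp}D\|_*.$$
The subgradient inequality and $\langle W,D\rangle=0$ give
$$\|\Pi M+D\|_*\ge\|\Pi M\|_*+\langle S-W,D\rangle+\|P_{T^\perp}D\|_*\ge\|\Pi M\|_*+\tfrac14\|P_{T^\perp}D\|_*.$$
By optimality of $X$, the left side is at most $\|\Pi M\|_*+2\|M^\circ\|_*$. So $\|P_{T^\perp}D\|_*\le8n\bar\lambda$, and $\|D\|_F\le n^9\bar\lambda$. ∎

### A.2 Proofs of the Technical Lemmas

#### A.2.1 Proof of Lemma 7

Entries with $\Gamma_{ij}>1/2$ are always observed, so any coins may be used for them. Give each other entry an independent unit-rate Poisson process. It has a point in $[0,2\Gamma_{ij}]$ with probability at most $p_{ij}$. Given $\Omega$, we can therefore generate the processes so that this event implies $(i,j)\in\Omega$.

To probe at rate $q\le1/2$, take the next unused interval of length $-\log(1-q)\le2q$. Declare success if it contains a point. By independence of increments, the coins have the required conditional laws. While the total rate is at most $\Gamma_{ij}$, all the intervals lie in $[0,2\Gamma_{ij}]$. ∎

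#### A.2.2 Proof of Lemma 8

We need a martingale estimate.

**Lemma 13.** *Let $d_j$ be a finite sequence of vector martingale differences, with $\mathbb E_{j-1}d_jd_j^\top\preceq\Sigma_j$ for deterministic $\Sigma_j$. Put $z=\sum d_j$ and $\Sigma=\sum\Sigma_j$. If $\sum\|d_j\|^2+\operatorname{tr}\Sigma\le1$ almost surely, then*
$$\mathbb Ee^{\|z\|^2/4}\le2,\qquad\mathbb E\big[zz^\top e^{\|z\|^2/4}\big]\preceq14\Sigma.$$

*Proof.* The function $\phi(x)=e^{x-x^2/2}$ is $1$-Lipschitz and at most $2$. Since $\phi''\le1$, it satisfies $\phi(x)\le1+x+x^2/2$. Fix vectors $\xi,y$, and put $w_j=\xi^\top\Sigma_j\xi$ and $s_j=y^\top\Sigma_jy$. Then
$$\mathcal L_j=\prod_{l\le j}\phi(\langle\xi,d_l\rangle)e^{-w_l/2}$$
is a nonnegative supermartingale.

Let $R_j=\mathbb E[\langle y,\sum_{l\le j}d_l\rangle^2\mathcal L_j]$. The Lipschitz bound gives $|\mathbb E_{j-1}\langle y,d_j\rangle\phi(\langle\xi,d_j\rangle)|\le\sqrt{s_jw_j}$. Expanding the square and using Cauchy–Schwarz,
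$$R_j\le R_{j-1}+2\sqrt{R_{j-1}s_jw_j}+2s_j.$$
With $R=\max R_j$, $s=\sum s_j$ and $w=\sum w_j$, we get $R\le2\sqrt{Rsw}+2s$. Hence $R\le4s(1+w)$.

Now let $\xi$ be a standard Gaussian vector, so that $\mathbb Ew\le1$. The matrix $\Sigma'=\Sigma+\sum d_jd_j^\top$ has trace at most one. The final value $\mathcal L$ therefore satisfies
$$\mathbb E_\xi\mathcal L=\det(I+\Sigma')^{-1/2}\exp\big(\tfrac12z^\top(I+\Sigma')^{-1}z\big)\ge e^{-1/2}e^{\|z\|^2/4}.$$
Both claims follow, because $e^{1/2}\le2$ and $8e^{1/2}\le14$. ∎

*Sums of squares.* The entries of $N$ are martingale differences in the order of visit. Their conditional variances are at most $s_{ij}=F_{ij}^2/(\kappa_{ij}m_{ij})$. By (6),
$$\sum_j\kappa_{ij}s_{ij}\le\omega^2a_i,\quad\sum_is_{ij}\le\omega^2,\quad m_{ij}\iota_{ij}\le\tfrac18,\quad\sum_j\kappa_{ij}m_{ij}\iota_{ij}\le\tfrac18.\tag{9}$$
The transposed bounds hold as well.

If $q_{ij}=1$ then $N_{ij}=0$. Otherwise, a success has $\kappa_{ij}N_{ij}^2\le8\omega^2a_i\iota_{ij}/u_i^2$. Since $\iota_{ij}\le1/16$,
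$$\frac{\iota_{ij}}{u_i^2}\le\frac{17}{16}\Big(\frac1{u_i}-\frac1{u_i+\iota_{ij}}\Big),$$
which telescopes over the successes in row $i$. A failure has $2\kappa_{ij}m_{ij}\le q_{ij}<1$, so $\kappa_{ij}N_{ij}^2\le F_{ij}^2/(2m_i)$. Adding the two contributions, we always have
$$\sum_j\kappa_{ij}N_{ij}^2\le9\omega^2a_i.\tag{10}$$

*Part 1.* The row $z=N^\top e_i$ has $\|z\|^2\le9\omega^2$. Given the earlier rows, $\mathbb Ezz^\top\preceq\operatorname{diag}_j(s_{ij})$. For $\theta=1/(9\omega^2)$ we have $e^{\theta zz^\top}\preceq I+2\theta zz^\top$. Theorem 14(a) and (9) give $\|N\|^2\le C\omega^2\Lambda$ w.h.p.

*Part 2.* Put $z_i=Q^\top N^\top e_i$ and $\Sigma^{(i)}=Q^\top\operatorname{diag}_j(s_{ij})Q$. By flatness, (9) and (10), Lemma 13 applies to $z_i/\sqrt{10\omega^2a_i}$, conditionally on the earlier rows. This gives the row bound, with $g_i^2=\|z_i\|^2/(40\omega^2a_i)$.

If $a_i>1/\Lambda$, the whole row is heavy and $z_i=0$. Otherwise Lemma 13 gives, for $\theta=\Lambda/(40\omega^2)$,
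$$\mathbb Ee^{\theta z_iz_i^\top}\preceq I+\theta\,\mathbb E\big[z_iz_i^\top e^{\theta\|z_i\|^2}\big]\preceq I+14\theta\Sigma^{(i)}.$$
Since $\sum_i\Sigma^{(i)}\preceq\omega^2I$, Theorem 14(a) gives $\|NQ\|^2\le14\omega^2+C\Lambda/\theta\le C\omega^2$ w.h.p.

Each $q_{ij}$ depends only on the earlier coins in its row and column. Visiting the entries column by column thus gives the same law, and the claims for $N^\top$ follow.

*Part 3.* Only entries $(k,l)$ with $k\le i$ and $l\le j$ influence $q_{ij}$. They all have $m_{kl}\ge m:=m_{ij}$. We integrate out their coins in reverse order, maintaining a bound of the form
$$\mathbb E\exp(q_{ij}/\kappa_{ij})\le\mathbb E\exp\Big(m\sum_k\theta_ku_k+m\sum_l\theta_l'v_l\Big)$$
with deterministic weights. Initially $\theta_i=\theta'_j=1$ and all other weights are zero.

A success at $(k,l)$ adds $x=m(\theta_k\iota_{kl}+\theta'_l\iota'_{kl})$ to the exponent. If $x\le1$, integrating out that coin contributes at most $e^{2q_{kl}x}$. This factor is absorbed by increasing both $\theta_k$ and $\theta_l'$ by $2\kappa_{kl}m_{kl}(\theta_k\iota_{kl}+\theta_l'\iota_{kl}')$.

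The weights defined by this recursion only increase. By (9), their final total $\Theta$ satisfies $\Theta\le2+\Theta/2$, so $\Theta\le4$. In particular $x\le1/2$ at every step, as required. All counters start at one, so the final bound is $e^{4m}$. ∎

#### A.2.3 Proof of Lemma 10

In this proof the constants do not depend on $\zeta$.

*The measurements.* Let $c_{ij}$ be the clipping level, $B=F-F^c$, and $\rho=F(I-\Pi')$. For $\zeta\le1/2$,
$$|F_{ij}|\le\|e_i^\top F\|\sqrt{b_j}+|\rho_{ij}|\le c_{ij}/2+|\rho_{ij}|.$$
Thus $|B_{ij}|\le\rho_{ij}^2/(2c_{ij})$. Since $c_{ij}\ge\zeta^{-1}\eta\sqrt{a_ib_j}$, alignment gives $\sum_j|B_{ij}|\sqrt{b_j}\le\zeta\eta\sqrt{a_i}$. The transposed bound holds by symmetry. The Schur test gives $\|B\|\le\zeta\eta$. Also $\|e_i^\top BQ\|\le\zeta\eta\sqrt{a_i}$ for every flat $Q$.

The call of Sample satisfies (6). So $R_k=Z_k-M$ satisfies, w.h.p. for each fixed flat $Q$,
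$$\|R_k\|\le C\zeta\tau,\quad\|R_kQ\|\le C\zeta\eta,\quad\|e_i^\top R_kQ\|\le C\zeta(\eta+\omega g_i)\sqrt{a_i}\le C\zeta\tau\sqrt{a_i}.\tag{11}$$
The same holds for $R_k^\top$.

*The filter.* Rescale so that $\tau=1$. Recall that $\bar\lambda\le\zeta\eta\le1$. The projection onto the right singular vectors with $\sigma_k>1$ is feasible in step 3. The chosen $Q$ is flat, independent of $R_2$, and has $\|M(I-Q)\|\le4$. Write $Y=MQ+E$ with $E=R_2Q$, and put
$$A=(MM^\top+I)^{1/2},\quad A'=(M^\top M+I)^{1/2},$$
$$G=(YY^\top+I)^{-1},\quad J=Y(Y^\top Y+I)^{-1/2}.$$
Since $\|Y-M\|\le C$, we have $\|AG^{1/2}\|\le C$ and $\|A'(Y^\top Y+I)^{-1/2}\|\le C$. Consequently
$$\|AGM\|,\quad\|GYA'\|,\quad\|Y^\top GA\|,\quad\|A'(I-Q)\|\ \le\ C.\tag{12}$$

We have $\|e_i^\top MA'^{-1}\|\le\sqrt{a_i}$ and $\|A^{-1}Me_j\|\le\sqrt{b_j}$. Using $Y=M-M(I-Q)+E$, (11) and (12),
$$\|e_i^\top J\|\le C\|e_i^\top YA'^{-1}\|\le C\sqrt{a_i}.$$
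So $J/C$ is flat and independent of $R_3$, and (11) applies to $R_3^\top J$. Since $JJ^\top=YY^\top G=I-G$,
$$F^+=GM-JJ^\top R_3.$$
This gives $\|F^+\|\le C$. By (11) and the bound on the rows of $J$, the term $JJ^\top R_3$ satisfies (8) and its column analogue.

*Rows of $GM$.* Write $e_i=w+w'$, where $w$ is the projection of $e_i$ onto the left singular vectors with $\sigma_k>1$. Then $\|w\|\le\sqrt{a_i}$, and both $\|A^{-1}w\|$ and $\|M^\top w'\|$ are at most $\psi_i(1)$.

By (12), $\|w^\top GM\|\le C\psi_i(1)$. For the other part, $w'^\top GM=w'^\top M-(w'^\top Y)(Y^\top GM)$. Here $\|Y^\top GM\|\le C$, and
$$\|w'^\top Y\|\le\psi_i(1)+\|e_i^\top E\|+\sqrt{a_i}\|E\|.$$
With (11), this proves (8).

*Columns of $GM$.* Split $e_j=w+w'$ in the same way on the right. Then $\|GMw'\|\le\psi'_j(1)$, and
$$GMw=GYw+GM(I-Q)w-GEw.$$
By (12) and the symmetry of $Q$, the first two terms have norm at most $C\|A'^{-1}w\|\le C\psi_j'(1)$. The last has norm at most $C\zeta\eta\sqrt{b_j}$.

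*Alignment.* We have
$$F^+(I-\Pi')=M^\circ-JJ^\top M^\circ-JJ^\top R_3(I-\Pi').$$
Its row $i$ has norm at most $C(\bar\lambda+\zeta\eta)\sqrt{a_i}$. For the columns,
$$(I-\Pi)F^+e_j=M^\circ e_j-\big(M^\circ Q+(I-\Pi)E\big)\,Y^\top GZ_3e_j.$$
By (12), $\|Y^\top GMe_j\|\le C\sqrt{b_j}$. By (11), $\|Y^\top GR_3e_j\|\le\|J^\top R_3e_j\|\le C\sqrt{b_j}$. So the column has norm at most $C(\bar\lambda+\zeta\eta)\sqrt{b_j}$. For small $\zeta$, $C(\bar\lambda+\zeta\eta)\le\eta/2$. ∎

#### A.2.4 Proof of Lemma 11

First fix an $\eta$-aligned $F$ and an admissible $m$. Put $\rho=\frac12\omega\sqrt{ma_i}$. The statistic in (3) has mean $\mu=\sum_j\min\{F_{ij}^2/\rho^2,b_j\}$. If $\|e_i^\top F\|\le\rho/4$, then $\mu\le1/16$.

Suppose instead that $\|e_i^\top F\|>2\rho$. The vector $f=e_i^\top F\Pi'$ is within $\eta\sqrt{a_i}\le\rho/2$ of $e_i^\top F$, so $\|f\|\ge\rho$. Also $f_j^2\le\|f\|^2b_j$. Hence $\sum_j\min\{f_j^2/\rho^2,b_j\}\ge1$. The map $x\mapsto\min\{|x|/\rho,\sqrt{b_j}\}$ is $(1/\rho)$-Lipschitz, so $\sqrt\mu\ge1/2$.

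Each random summand of the statistic lies in $[0,1/(K\Lambda)]$. In either case, Chernoff's bound shows that the test errs with probability at most $e^{-cK\Lambda}$.

Now realize every coin by its own uniform variable. Fix all of these except the ones for the test set of row $i$. That set affects the algorithm only through the values $m_i$. The residual at any call is therefore determined by the earlier values of $m_i$.

These values form a sequence of positive integers with sum at most $L_0$, and there are at most $2^{L_0}$ such sequences. So the total error probability is at most $L_02^{L_0}e^{-cK\Lambda}$. Take $K$ large, and then a union bound over rows and columns. ∎

#### A.2.5 Proof of Lemma 12

Rescale so that $\omega=1$. Regard the rows and columns as vertices and the entries as edges. Let $\delta_e$ be the coins, and let $\delta_e'$ be independent copies. Put
$$S_e=y_e(\delta_e-\delta'_e),\qquad d_v=1+\sum_{e\ni v}S_e^2.$$

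*A normalized matrix.* Let $\Xi$ be the symmetric matrix with entries $S_{uv}/\sqrt{d_ud_v}$. Its rows have norm at most one. Given the indicators $\xi_e=|\delta_e-\delta_e'|$, its signs are independent and uniform. Moreover $|\Xi_e|\le\xi_e$, and $|\Xi_e|$ is nonincreasing in every other indicator.

Let $k=\lceil\Lambda\rceil$. Only closed walks that use each edge an even number of times contribute to $\mathbb E\operatorname{tr}\Xi^{2k}$. Call an edge a *tree edge* if it discovers a new vertex, and an *extra edge* otherwise. Let $W$ be the product of $|\Xi_e|$ over all steps along tree edges. By monotonicity, a walk with $s$ extra edges contributes at most $(4n^{-\gamma})^s\,\mathbb EW$.

For fixed $\xi$, we sum $W$ over such walks by recording the following data.

- The starting vertex: at most $n^3$ choices.
- The extra edges, as pairs of discovery ranks: at most $(k+1)^{2s}$ choices.
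- The type of each step: an extra edge, an odd-numbered traversal of a tree edge, or an even-numbered one. This gives at most $3^{2k}$ choices.
- For each step of the first or third type, the edge used: at most $2s+1$ choices.

To justify the last count, consider the edges traversed an odd number of times so far. They decompose into a path ending at the current vertex and edge-disjoint cycles. Each cycle contains an extra edge. So at most $2s+1$ of these edges meet the current vertex.

Only the odd-numbered tree traversals remain to be chosen, and $W$ is the product of $\Xi_e^2$ over them. Summing over these choices one at a time gives at most one. For large $n$ we have $4(k+1)^2n^{-\gamma}\le e^{-\gamma k/2}$. Therefore
$$\mathbb E\operatorname{tr}\Xi^{2k}\le n^3\sum_{s=0}^k\big(3(2s+1)e^{-\gamma s/4}\big)^{2k}\le n^4(C/\gamma)^{2k}.$$
For a suitable $\ell=C'/\gamma\ge1$, Markov's inequality gives $\mathbb P(\|\Xi\|>\ell)\le n^{-200}$.

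*Passing to the trimmed sample.* Let $\Psi$ be the positive part of
$$\sup_{\|x\|=\|z\|=1}\Big[x^\top Sz-\frac\ell2\Big(\sum_ix_i^2d_i+\sum_jz_j^2d_j\Big)\Big].$$
It vanishes when $\|\Xi\|\le\ell$. It is always at most $n^3$, because $x^\top Sz\le\sum_i|x_i|\sqrt{d_i}$. Hence $\mathbb E\Psi\le n^{-197}$.

Now go through all entries, sampled or not, in increasing order of $|y_e|$. Set $\chi_e=1$ if Trim would keep $e$ on a success, and $\chi_e=0$ otherwise. Reveal $\delta_e$ only when $\chi_e=1$. Each decision depends only on earlier revealed coins. So, given the revealed data $\mathcal G$, the other coins keep their original laws. It follows that
$$\widetilde N_e:=\mathbb E[S_e\mid\mathcal G]=\chi_ey_e(\delta_e-q_e),\qquad\mathbb E[d_v\mid\mathcal G]\le2+2\sum_{e\ni v}q_ey_e^2\le3.$$
Conditional Jensen gives $\|\widetilde N\|\le3\ell+\mathbb E[\Psi\mid\mathcal G]$. By Markov's inequality this is at most $3\ell+1$ w.h.p.

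*The bias.* The output of Trim is $F+\widetilde N-B$, where $B_e=(1-\chi_e)F_e$. For row $i$, let $t_i$ be the least $|y_e|$ among its entries that satisfy
$$y_e^2+\sum_{e'\text{ earlier in row }i}\delta_{e'}y_{e'}^2>1.$$
Put $t_i=\infty$ if there is none. The $t_i$ are independent. Define $D_{ij}=|F_{ij}|\mathbf 1\{|y_{ij}|\ge t_i\}$, and define $D'$ in the same way from the columns. Entrywise, $|B|\le D+D'$. By symmetry it suffices to bound $\|D\|$.

If $t_i\le t\le1/2$, then the sampled entries of row $i$ with $|y_e|\le t$ have sum of squares above $3/4$. That sum has mean at most $1/8$. Its exponential moment at $1/t^2$ gives $\mathbb P(t_i\le t)\le e^{-1/(2t^2)}$. Thus $\mathbb Et_i^{-2}\le5$, and $t_i^{-2}\le C\Lambda$ w.h.p.

We have $D_{ij}\le F_{ij}^2/(q_{ij}t_i)$, so $\sum_lD_{il}\le1/(8t_i)$. Bounding $D^\top D$ by its largest row sum,
$$\|D\|^2\le\max_j\sum_i\frac{D_{ij}}{8t_i}.$$
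For each $j$, the summands are independent and their means total at most one. Since $|F_{ij}|\le\sqrt{q_{ij}}$, w.h.p. each summand is at most $Cn^{-\gamma/2}\sqrt\Lambda\le1/\Lambda$. Chernoff's bound for the summands truncated at $1/\Lambda$ gives $\|D\|\le C$ w.h.p. ∎

## Appendix B. Proof of Corollaries 3 and 5

For Corollary 3, we have $H\le r\log n+\varepsilon^{-2}\le n^{1-\gamma}$, so $n^\gamma H^2\le nH$. Theorem 2 gives the first error bound. Weyl's inequality gives $\|\widehat M-\widehat M_r\|\le\|M-M_r\|+\lambda$, and the second bound follows.

For Corollary 5, the case $\Delta=0$ follows from Theorem 4. Let $\Delta>0$. The seminorm $|x|_w=(\sum_kw_k(U^\top x)_k^2)^{1/2}$ is at most both $\sqrt\Lambda\|x\|$ and $\|M^\top x\|/\lambda$. Split $e_i$ along the column space of $L$ and its complement. This gives
$$\sqrt{h_i}\le\sqrt{\Lambda\mu_0r/n_1}+\Delta/\lambda,$$
and likewise for columns.

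Take $\lambda$ to be a large multiple of $\Delta/\sqrt p$, and assume $c_\gamma\ge1$. Then $\alpha_i=\beta_j=p/(3c_\gamma)$ are score bounds. They satisfy (2) because $p\le n^{-\gamma}$. Finally, $\|\widehat M-L\|\le\lambda+\Delta$. ∎

## Appendix C. Proof of Theorem 6

Put $\varepsilon=H^{-1/2}$ and $\rho=10\varepsilon\le1/2$, and rescale so that $\lambda=\varepsilon N$. Draw $x$ uniformly from $\{\pm1\}^N$. Given $x$, let the $M_{ij}$ be independent signs with mean $\rho x_i$. Every capped score is at most $N/\lambda^2=H/N$.

We have $\mathbb E\|M\mathbf 1/N-\rho x\|^2\le1$. So this norm is at most $10\le\varepsilon\sqrt N$ with probability at least $0.99$. If the estimator also succeeds, then $\|\widehat M\mathbf 1/N-\rho x\|\le2\varepsilon\sqrt N$. In that case the signs of $\widehat M\mathbf 1$ differ from $x$ in at most $N/25$ places. The expected fraction of wrong signs is therefore at most $0.15$.

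Suppose row $i$ has $s_i$ observed entries. Their laws under $x_i=1$ and $x_i=-1$ have relative entropy at most $3s_i\rho^2$. The other rows are independent of $x_i$. By Pinsker's inequality, any guess of $x_i$ is wrong with probability at least $\frac12-\rho\sqrt{s_i}$. Averaging and using concavity,
$$0.15\ge\tfrac12-\rho\sqrt{\mathbb E|\Omega|/N}.$$
This gives $\mathbb E|\Omega|\ge NH/1000$. ∎

## Appendix D. Matrix Concentration Inequalities

**Theorem 14 (Tropp, 2011, 2012).**

*(a) Let $X_k$ be a finite adapted sequence of symmetric $d\times d$ matrices. Suppose $\mathbb E_{k-1}e^{X_k}\preceq I+A_k$ for deterministic $A_k\succeq0$. Then, for $u\ge0$,*
$$\mathbb P\Big(\lambda_{\max}\Big(\sum X_k\Big)\ge\Big\|\sum A_k\Big\|+u\Big)\le de^{-u}.$$

*(b) Let $X_k$ be independent $d\times d$ matrices with $0\preceq X_k\preceq RI$ and $\sum\mathbb EX_k=I$. Then*
$$\mathbb P\Big(\lambda_{\min}\Big(\sum X_k\Big)\le\tfrac12\Big)\le de^{-1/(8R)}.$$

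In (b), deterministic summands need not obey the bound $R$, since they can be split into small pieces.
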